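\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\n{|\hspace{-1pt}|\hspace{-1pt}|}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Every closed convex set in a separable Banach space is Chebyshev for an equivalent norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that for any $\sigma$-compact family of convex functions on a separable Banach space, a single arbitrarily small change of the norm makes all their proximal problems well-posed at every point.

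In particular, every closed convex set becomes Chebyshev, with continuous metric projection. None of convexity, separability and $\sigma$-compactness can be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Topalova and Zlateva \cite{TZ} treat best approximation as a parametric minimization problem in which the norm is perturbed. Given a closed, convex and bounded set $M$ in a separable Banach space $E$, and a countable dense set $W\subset E$, they find a norm close to the original one for which the nearest point problem is well-posed on a dense $G_\delta$ set containing $W$. The purpose of this work is to remove the exceptional set: the norm can be chosen so that the problem is well-posed at \emph{every} point of $E$.

Neither reflexivity of $E$ nor any compactness of $M$ is required. For the original norm it may well happen that no point outside $M$ has a nearest point in $M$, see \cite{ET}.

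The result holds for convex functions, and for many of them at once. We first fix the terminology.

All Banach spaces are real and nonzero. The closed unit ball of $(E,\|\cdot\|)$ is $B_E$, the closed ball with center $x$ and radius $\eta$ is $B_\eta(x)$, and $d(x,M)$ is the distance from $x$ to $M$. A norm $|\cdot|$ is \emph{locally uniformly convex} if $|x_k|=|x|=1$ and $|x_k+x|\to2$ imply $x_k\to x$. For a proper and bounded below function $f:E\to\Ri$ let
$$
\Omega_f(\delta):=\{x\in E:\ f(x)\le\inf f+\delta\}.
$$
A minimizer of $f$ is its \emph{strong minimum} if all minimizing sequences converge to it. The minimization problem is then called \emph{well-posed}.

\begin{dfn}\label{def:family}
Let $S$ be a metric space, and let $f_s:E\to\Ri$, $s\in S$, be proper, convex and lower semicontinuous. Put
$$
d_s(x,r):=\inf\{\|x-x'\|+|r-r'|:\ (x',r')\in\epi f_s\},\quad (x,r)\in E\times\R.
$$
We call $(f_s)_{s\in S}$ a \emph{continuous convex family} if $d_{s_k}\to d_s$ uniformly on bounded sets whenever $s_k\to s$.
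\end{dfn}

This is continuity for the Attouch--Wets topology, see \cite{Beer}, and it is unaffected by passing to an equivalent norm. Any sequence of proper, convex and lower semicontinuous functions is a continuous convex family over the discrete space $\N$.

Our main result is the following.

\begin{thm}\label{thm:main}
Let $(E,\|\cdot\|)$ be a separable Banach space. Let $(f_s)_{s\in S}$ be a continuous convex family on $E$, where the metric space $S$ is $\sigma$-compact.

Then for each $\eps>0$ there is a locally uniformly convex norm $\n\cdot\n$ on $E$, with strictly convex dual norm, such that
\begin{equation}\label{eq:close}
(1+\eps)^{-1}\|x\|\le\n x\n\le(1+\eps)\|x\|,\quad\forall x\in E,
\end{equation}
and the following holds.

For every $\pi=(s,p,\lambda)$ in $P:=S\times E\times(0,\infty)$ the function
$$
H_\pi(x):=f_s(x)+\lambda\n x-p\n^2
$$
attains its strong minimum at a point $x_\pi$. Moreover, for each $\pi\in P$ and $\eta>0$ there are $\delta>0$ and a neighbourhood $U$ of $\pi$ such that
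\begin{equation}\label{eq:main-cont}
\Omega_{H_{\pi'}}(\delta)\subset B_\eta(x_\pi),\quad\forall\pi'\in U.
\end{equation}
In particular, $\pi\mapsto x_\pi$ is continuous on $P$.
\end{thm}

Thus, after renorming, any given proper lower semicontinuous convex function on a separable Banach space has everywhere defined, single-valued and continuous proximal mappings, for all step sizes.

The point $p$ ranges over the whole space, which is not $\sigma$-compact when $\dim E=\infty$. For the parameter $s$, on the other hand, $\sigma$-compactness is exactly the right condition.

\begin{thm}\label{thm:sharp}
Let $E$ be a separable Banach space and let $S$ be a complete separable metric space. The conclusion of Theorem~\ref{thm:main} holds for all continuous convex families $(f_s)_{s\in S}$ on $E$ if and only if $E$ is reflexive or $S$ is $\sigma$-compact.
\end{thm}

We turn to best approximation. A set is \emph{proximinal} if each point of the space has a nearest point in it, and \emph{Chebyshev} if each point has exactly one.

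\begin{thm}\label{thm:sets}
Let $(E,\|\cdot\|)$ be a separable Banach space and let $M_1,M_2,\dots$ be nonempty closed convex subsets of $E$. For each $\eps>0$ there is a locally uniformly convex norm $\n\cdot\n$, with strictly convex dual norm, which satisfies \eqref{eq:close} and for which the problem
\begin{equation}\label{eq:mp}
\min_{x\in M_j}\n p-x\n
\end{equation}
is well-posed for all $j\in\N$ and all $p\in E$. Each $M_j$ is then a Chebyshev set, and its metric projection is continuous on $E$.
\end{thm}

In Euclidean spaces the Chebyshev sets are exactly the nonempty closed convex sets, by the theorem of Bunt and Motzkin. Combined with a theorem of Vlasov, Theorem~\ref{thm:sets} gives a counterpart in all separable Banach spaces.

\begin{cor}\label{cor:char}
A nonempty subset of a separable Banach space is closed and convex if and only if it is a Chebyshev set with continuous metric projection for some equivalent norm whose dual norm is strictly convex.
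\end{cor}

The next two examples show that without convexity even the existence of nearest points cannot be arranged, and that separability is needed.

\begin{ex}\label{ex:nonconvex}
The closed set $M=\{x\in c_0:\ x_i\ge1\text{ for some }i\}$ is not proximinal for any equivalent norm on $c_0$.
\end{ex}

\begin{ex}\label{ex:nonsep}
Let $E=\{x\in C[0,\omega_1]:\ x(\omega_1)=0\}$. The closed, convex and bounded set $M=\{x\in E:\ 0\le x\le1\}$ is not Chebyshev for any equivalent norm on $E$.
\end{ex}

The latter space has density $\aleph_1$ and admits a locally uniformly convex norm, see \cite[Chapter~VII]{DGZ}.

Let us compare Theorem~\ref{thm:sets} with earlier work. A fixed norm makes the nearest point problem well-posed for all closed convex sets and all points exactly when the space is reflexive and the norm is strictly convex and has the Kadec--Klee property \cite{FG}. The theory originating with Ste\v{c}kin \cite{Stechkin}, surveyed in \cite{Cobzas}, also keeps the norm fixed, and its conclusions concern a generic point. When the norm may vary, well-posedness at a generic point was obtained by Georgiev \cite[Theorem~4.11]{Geo88}, for closed sets that need not be convex, and \cite{TZ} adds a prescribed countable set of points.

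Conclusions at every point were known for special sets. For a weakly compact convex set any locally uniformly convex norm will do. For a compact convex set H\'ajek and Medina \cite{HM} even obtain a projection that is uniformly continuous on the unit ball. For a nonreflexive subspace of a separable space, Kaufman \cite{Kaufman} determines which sets can be made, by renorming, the set of points having a nearest point; see also \cite[Remark~5.8]{Rmoutil}. For a general closed convex set we are not aware of an earlier result that gives even proximinality.

The parametric variational principles of \cite{Geo05,Vesely,DP} do produce a minimizer for each parameter. There, however, the perturbation is allowed to vary with the parameter, whereas here a single norm has to serve all $p$. Renorming has also been used to restore existence in an individual variational problem, see \cite{BZ} and the references there.

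Our proof does not use Baire category. It shows that the norms in Theorem~\ref{thm:main} are dense, and we do not know whether they are residual. The new unit ball is built directly from finite-dimensional pieces. Each piece is slightly enlarged, a device familiar from polyhedral renorming \cite{DFH}. Each piece also carries a ball, of fixed relative size, of a subspace of finite codimension. If a minimizing sequence escapes to infinity, we imitate it inside one piece, and the attached ball absorbs the error. The imitation costs less than the enlargement gains, which contradicts minimality.

Section~\ref{sec:reduction} selects the subspaces that make this imitation possible, and Section~\ref{sec:ball} builds the ball from them. Theorems~\ref{thm:main} and~\ref{thm:sharp} are proved in Section~\ref{sec:main}. The statements on best approximation are proved in Section~\ref{sec:approx}.

\section{Finite-dimensional reduction}\label{sec:reduction}

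Let $\mathcal L$ be the set of all convex Lipschitz functions from $E$ to $\R$, with the metrizable topology of uniform convergence on bounded sets. In this section and the next, $E$ is separable, $\eps>0$ is fixed, and $\Phi$ is a $\sigma$-compact subset of $\mathcal L$ which contains the function $\|\cdot\|$.

To a sequence $(h_i)_{i\ge1}\subset B_{E^*}$ we associate
$$
Z_m:=\{x\in E:\ h_1(x)=\dots=h_m(x)=0\},\qquad D_m:=B_E\cap Z_m,\qquad m\ge0,
$$
where $Z_0=E$. Let $\ell_1^+$ be the set of sequences $\mu=(\mu_m)_{m\ge0}$ of nonnegative numbers with $|\mu|:=\sum_m\mu_m<\infty$. For $\mu\in\ell_1^+$ and $\psi\in\mathcal L$ put
$$
D(\mu):=\Big\{\sum_{m\ge0}\mu_mz_m:\ z_m\in D_m\Big\},\qquad
\psi_\mu(x):=\inf_{z\in D(\mu)}\psi(x+z).
$$
The set $D(\mu)$ is convex and bounded, so $\psi_\mu\in\mathcal L$. We call a sequence $(w_k)\subset E$ \emph{negligible} if it is bounded and $\lim_kh_i(w_k)=0$ for each $i$.

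The functionals are chosen by a closing-off argument of the usual kind.

\begin{prop}\label{pro:lsc}
The sequence $(h_i)$ can be chosen so that
\begin{equation}\label{eq:lsc}
\psi_\mu(x)\le\liminf_{k\to\infty}\psi_\mu(x+w_k)
\end{equation}
whenever $x\in E$, $\mu\in\ell_1^+$, the sequence $(w_k)$ is negligible, and $\psi=\varphi+h$ with $\varphi\in\Phi$ and $h$ in the closed linear span of $(h_i)$.
\end{prop}

\begin{proof}
For each $\chi\in\mathcal L$ fix a countable set $\Gamma(\chi)\subset B_{E^*}$ such that $\chi$ is a supremum of affine functions whose linear parts are multiples of elements of $\Gamma(\chi)$. To get one, take a subgradient of $\chi$ at each point of a countable dense subset of $E$, and rescale. Let $\Phi'$ be a countable dense subset of $\Phi$.

Set $\Gamma_0:=\{0\}$. Given a countable set $\Gamma_j\subset B_{E^*}$, consider all functions
$$
\chi(x)=\inf\Big\{(\varphi+h)\Big(x+\sum_{m=0}^lr_mz_m\Big):\ z_m\in B_E,\ g(z_m)=0\ \ \forall g\in A_m\Big\},
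$$
where $\varphi\in\Phi'$, $h$ is a rational linear combination of elements of $\Gamma_j$, $l\ge0$, the numbers $r_m\ge0$ are rational, and the sets $A_m\subset\Gamma_j$ are finite. There are countably many such functions, and they belong to $\mathcal L$. Let $\Gamma_{j+1}$ be the union of $\Gamma_j$ and all the corresponding sets $\Gamma(\chi)$. Let $(h_i)_{i\ge1}$ enumerate $\bigcup_j\Gamma_j$, with repetitions if necessary.

Suppose that $\psi'=\varphi'+h'$, where $\varphi'\in\Phi'$ and $h'$ is a rational combination of the $h_i$. Suppose also that $\mu'\in\ell_1^+$ is rational and finitely supported. Then $\psi'_{\mu'}$ is one of the functions $\chi$ above. It is therefore a supremum of affine functions whose linear parts tend to zero along $(w_k)$, and \eqref{eq:lsc} holds for it.

For general $\psi$ and $\mu$, and for $\|x\|\le r$, we have
$$
|\psi_\mu(x)-\psi'_{\mu'}(x)|\le\Lip(\psi)\sum_m|\mu_m-\mu'_m|+\sup_{(r+|\mu'|)B_E}|\psi-\psi'|.
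$$
The right hand side can be made arbitrarily small. Since $(w_k)$ is bounded, \eqref{eq:lsc} follows.
\end{proof}

From now on $(h_i)$ is fixed as in Proposition~\ref{pro:lsc}. Define
\begin{equation}\label{eq:T}
T:E\to\ell_2,\qquad Tx:=\big(\eps2^{-i}h_i(x)\big)_{i\ge1}.
\end{equation}
This operator is compact and $\|T\|\le\eps$. It is also injective: if $Tx=0$, then \eqref{eq:lsc} with $\psi=\|\cdot\|$, $\mu=0$ and $w_k=-x$ gives $x=0$. Let
$$
\Psi:=\{\varphi+T^*\zeta:\ \varphi\in\Phi,\ \zeta\in\ell_2\}.
$$
Then \eqref{eq:lsc} holds for all $\psi\in\Psi$. As $T^*(B_{\ell_2})$ is norm compact, $\Psi$ is the union of an increasing sequence of nonempty compact sets $\Psi_n\subset\mathcal L$.

The next proposition is the imitation step. It is essential that the accuracy $4^{-n}$ is prescribed in advance, although $x$ is an arbitrary point of $E$. The price for this is the correction $e$.

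\begin{prop}\label{pro:imitate}
There are finite-dimensional subspaces $F_1\subset F_2\subset\dots$ of $E$ with the following properties.
\begin{itemize}
\item[\emph{(i)}] For each $m\ge0$ the set $\bigcup_n(D_m\cap F_n)$ is dense in $D_m$.
\item[\emph{(ii)}] Let $\psi\in\Psi$, $x\in E$, $\mu\in\ell_1^+$, $j\ge0$ and $\eta>0$. For each sufficiently large $n$ there are $z_m\in D_m$, $m\ge0$, and $e\in\eta D_n$ such that $z_j\in F_n$ and
$$
\psi\Big(x+\sum_{m\ge0}\mu_mz_m+e\Big)\le\psi_\mu(x)+4^{-n}.
$$
\end{itemize}
\end{prop}

\begin{proof}
Let $E_0$ be a countable dense subset of $E$. For $l\ge0$, $u\in E_0$ and rational numbers $r_0,\dots,r_l\ge0$ and $\tau>0$, consider the nonempty bounded set
\begin{equation}\label{eq:box}
\Big\{(v,z_0,\dots,z_l)\in E\times D_0\times\dots\times D_l:\ \Big\|v-u-\sum_{m=0}^lr_mz_m\Big\|\le\tau\Big\}.
\end{equation}
Enumerate these sets as $A_1,A_2,\dots$ Let $Q_n:E\to E/Z_n$ be the quotient map. On $A_i$ consider the pseudometric
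$$
\rho_n\big((v,z),(v',z')\big):=\sup_{\psi\in\Psi_n}|\psi(v)-\psi(v')|+\|Q_n(v-v')\|+\max_{m\le l}\|Q_n(z_m-z_m')\|.
$$
The space $E/Z_n$ is finite-dimensional. On any bounded set, the functions of $\Psi_n$ can be uniformly approximated, to any accuracy, by finitely many bounded functions. Hence $(A_i,\rho_n)$ is totally bounded.

For $i\le n$ fix a finite $8^{-n}$-net $A_{i,n}\subset A_i$ for $\rho_n$. Choose increasing finite-dimensional subspaces $F_n$ so that $F_n$ contains all coordinates of all points of $A_{1,n},\dots,A_{n,n}$. To secure (i), fix a dense sequence in each $D_m$ and, for $m\le n$, let $F_n$ contain its first $n$ terms as well.

Let $\psi,x,\mu,j,\eta$ be as in (ii). Fix a rational $\tau\in(0,\eta/2)$. Choose $l\ge j$, $u\in E_0$ and rational $r_0,\dots,r_l\ge0$ with
$$
\|x-u\|+\sum_{m\le l}|\mu_m-r_m|+\sum_{m>l}\mu_m\le\tau.
$$
Then for any choice of $z_m\in D_m$,
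\begin{equation}\label{eq:tau}
\Big\|x+\sum_{m\ge0}\mu_mz_m-u-\sum_{m=0}^lr_mz_m\Big\|\le\tau.
\end{equation}
Let $A_i$ be the set \eqref{eq:box} for these data, and let $n\ge i$ be so large that $\psi\in\Psi_n$.

Take $z'_m\in D_m$ such that $v':=x+\sum_m\mu_mz'_m$ satisfies $\psi(v')\le\psi_\mu(x)+8^{-n}$. By \eqref{eq:tau} the point $(v',z'_0,\dots,z'_l)$ lies in $A_i$. So it is within $\rho_n$-distance $8^{-n}$ of some $(v,z_0,\dots,z_l)\in A_{i,n}$. In particular, $z_j\in F_n$ and
$$
\psi(v)\le\psi_\mu(x)+2\cdot8^{-n}.
$$
Put $z_m:=z'_m$ for $m>l$, and
$$
e':=v-x-\sum_{m\ge0}\mu_mz_m=(v-v')-\sum_{m=0}^l\mu_m(z_m-z'_m).
$$
The first expression, together with \eqref{eq:box} and \eqref{eq:tau}, gives $\|e'\|\le2\tau<\eta$. The second gives $\|Q_ne'\|\le(1+|\mu|)8^{-n}$. Thus there is $e\in Z_n$ with $\|e-e'\|\le(2+|\mu|)8^{-n}$. For large $n$ we have $\|e\|\le\eta$, that is, $e\in\eta D_n$. Finally,
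$$
\psi\Big(x+\sum_{m\ge0}\mu_mz_m+e\Big)=\psi(v+e-e')\le\psi_\mu(x)+\big(2+(2+|\mu|)\Lip(\psi)\big)8^{-n},
$$
and the last term is at most $4^{-n}$ for large $n$.
\end{proof}

\section{Construction of the unit ball}\label{sec:ball}

We keep the notation of Section~\ref{sec:reduction}. The aim here is the following compactness principle. Inequality \eqref{eq:multiplier} says that $g$ acts as a nonzero Lagrange multiplier for the minimization of $\psi$ over the ball $p+tC$.

\begin{thm}\label{thm:ball}
There is a norm $N$ on $E$, with closed unit ball $C$ and strictly convex dual norm $N^*$, such that $B_E\subset C\subset(1+\eps)B_E$ and the following holds.

Let $\psi\in\Psi$, $p\in E$, $t>0$, $g\in E^*\setminus\{0\}$ and $\alpha\in\R$ satisfy
\begin{equation}\label{eq:multiplier}
\psi(p+ty)\ge\alpha+t\big(N^*(g)-g(y)\big),\quad\forall y\in E.
\end{equation}
If $(y_k)\subset C$, the sequence $(v_k)$ is negligible, and $\psi(p+ty_k+v_k)\to\alpha$, then $(y_k)$ has a norm convergent subsequence.
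\end{thm}

We first define $C$. Fix $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
\theta+\frac{1+\theta}{1-\theta}\le1+\eps.
\end{equation}
Since $E$ is separable, there is a compact operator $R:\ell_2\to E$ with dense range and $\|R\|\le\theta$. The set $K:=R(B_{\ell_2})$ is compact, convex and symmetric, and
\begin{equation}\label{eq:K}
\max_Kg=\|R^*g\|_2>0,\quad\forall g\in E^*\setminus\{0\}.
\end{equation}
For $0\le m<n$ let
$$
K_{mn}:=(D_m\cap F_n)+2^{-n}K.
$$
These are compact, convex and symmetric subsets of $(1+\theta)B_E$.

For an array $a=(a_{mn})_{0\le m<n}$ of nonnegative numbers put
$$
I_0(a):=1,\qquad I_m(a):=\theta\sum_{l<m}a_{lm}\quad(m\ge1),\qquad
\mu_m(a):=I_m(a)-\sum_{n>m}a_{mn}.
$$
We call $a$ a \emph{flow} if $\mu_m(a)\ge0$ for all $m\ge0$. One may think of a unit mass placed at $0$. The amount $a_{mn}$ is sent from $m$ to $n$, the fraction $\theta$ of it arrives, and $\mu_m(a)$ is the amount left unused at $m$.

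Flows form a convex set containing $0$. For a flow $a$, each partial sum $\sigma_L:=\sum_{m\le L}\sum_{n>m}a_{mn}$ is finite and satisfies $\sigma_L\le1+\theta\sigma_L$. Therefore
\begin{equation}\label{eq:mass}
|a|:=\sum_{m<n}a_{mn}\le\frac1{1-\theta},\qquad\sum_{m\ge0}\mu_m(a)=1-(1-\theta)|a|.
\end{equation}
In particular, $\mu(a):=(\mu_m(a))_{m\ge0}\in\ell_1^+$. Define
$$
K(a):=\Big\{c+\sum_{m<n}a_{mn}y_{mn}:\ c\in K,\ y_{mn}\in K_{mn}\Big\},\qquad
C:=\overline{\bigcup_{a\text{ is a flow}}K(a)}.
$$
As the sets $K$ and $K_{mn}$ are convex, $\gamma K(a)+(1-\gamma)K(a')\subset K(\gamma a+(1-\gamma)a')$ for $\gamma\in[0,1]$. So $C$ is closed, convex and symmetric. By \eqref{eq:theta} and \eqref{eq:mass}, $C\subset(1+\eps)B_E$.

We need two lemmas. The first says that unused mass may be spent on the whole of $D_m$.

\begin{lem}\label{lem:fill}
For each flow $a$ we have $K(a)+D(\mu(a))\subset C$. In particular, $B_E\subset C$.
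\end{lem}

\begin{proof}
Let $q\in K(a)$. Since $C$ is closed, by Proposition~\ref{pro:imitate}(i) it suffices to consider points
$$
y=q+\sum_{m=0}^l\mu_m(a)z_m,\quad\text{where }z_m\in D_m\cap F_n\text{ for one and the same }n>l.
$$
Increase $a_{mn}$ by $\mu_m(a)$ for each $m\le l$. The resulting array $a'$ is a flow, and $y\in K(a')\subset C$. For the last claim take $a=0$.
\end{proof}

The second says that a loss of compactness in $C$ always leaves some mass unused in the limit.

\begin{lem}\label{lem:split}
Let $(y_k)\subset C$ have no norm convergent subsequence. Then there are a flow $a$ with $\mu(a)\ne0$, a point $q\in K(a)$ and a negligible sequence $(w_k)$ such that, after passing to a subsequence,
$$
y_k\in q+w_k+D(\mu(a)),\quad\forall k.
$$
\end{lem}

\begin{proof}
Below, $o(1)$ stands for a sequence tending to zero in norm. Write
$$
y_k=c^k+\sum_{m<n}a^k_{mn}y^k_{mn}+o(1),
$$
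where the $a^k$ are flows, $c^k\in K$ and $y^k_{mn}\in K_{mn}$. By a diagonal argument we may assume that $c^k\to c\in K$, $a^k_{mn}\to a_{mn}$ and $y^k_{mn}\to y_{mn}\in K_{mn}$ for all $m<n$. Each $I_m$ depends on finitely many entries, so $I_m(a^k)\to I_m(a)$. By Fatou's lemma $a$ is a flow. Put
$$
q:=c+\sum_{m<n}a_{mn}y_{mn}\in K(a).
$$

Choose integers $L_k\to\infty$ so slowly that
\begin{equation}\label{eq:slow}
\sum_{m<n\le L_k}\big(|a^k_{mn}-a_{mn}|+\|y^k_{mn}-y_{mn}\|\big)\to0.
\end{equation}
Then $c^k+\sum_{m<n\le L_k}a^k_{mn}y^k_{mn}\to q$. If $n>L_k$, the point $y^k_{mn}$ is within $2^{-L_k}$ of the closed convex set $D_m$. Hence there are $z^k_m\in D_m$ such that
\begin{equation}\label{eq:split}
y_k=q+\sum_{m\ge0}b^k_mz^k_m+o(1),\qquad\text{where }b^k_m:=\sum_{n>\max\{m,L_k\}}a^k_{mn}.
\end{equation}

Suppose that $\mu(a)=0$. Then $|a|=1/(1-\theta)$ by \eqref{eq:mass}, and by \eqref{eq:slow}
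$$
\sum_{m\ge0}b^k_m=|a^k|-\sum_{m<n\le L_k}a^k_{mn}\le\frac1{1-\theta}-\sum_{m<n\le L_k}a^k_{mn}\to0.
$$
This gives $y_k\to q$, which is excluded. So $\mu(a)\ne0$.

For fixed $m$ and large $k$ we have $b^k_m\le I_m(a^k)-\sum_{n=m+1}^{L_k}a^k_{mn}$. By \eqref{eq:slow} the right hand side tends to $\mu_m(a)$. Thus
\begin{equation}\label{eq:excess}
\lim_{k\to\infty}\big(b^k_m-\mu_m(a)\big)^+=0,\quad\forall m\ge0.
\end{equation}
The point $\sum_m\min\{b^k_m,\mu_m(a)\}z^k_m$ belongs to $D(\mu(a))$. Subtracting it from $y_k-q$ leaves, by \eqref{eq:split},
$$
w_k=\sum_{m\ge0}\big(b^k_m-\mu_m(a)\big)^+z^k_m+o(1).
$$
This sequence is bounded, by \eqref{eq:mass}. Since $h_i(z^k_m)=0$ for $m\ge i$, only the first $i$ terms of the sum contribute to $h_i(w_k)$. So $h_i(w_k)\to0$ by \eqref{eq:excess}.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:ball}}}]
Let $N$ be the Minkowski functional of $C$. The inclusions $B_E\subset C\subset(1+\eps)B_E$ are already proved. Each $K(a)$ has $K$ as a summand, so $N^*(g)=\sup_Cg$ is the sum of $\|R^*g\|_2$ and a seminorm. If $N^*(g)=N^*(g')=1$ and $N^*(g+g')=2$, then $R^*g$ and $R^*g'$ give equality in the triangle inequality of $\ell_2$. As $R^*$ is injective, $g'$ is a positive multiple of $g$, and so $g'=g$. Thus $N^*$ is strictly convex.

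Now let $\psi,p,t,g,\alpha,(y_k),(v_k)$ be as in the statement, and assume that $(y_k)$ has no convergent subsequence. Take $a$, $q$ and $(w_k)$ from Lemma~\ref{lem:split}. Write $\mu:=\mu(a)$ and fix $j$ with $\mu_j>0$. Along a subsequence,
$$
p+ty_k+v_k\in(p+tq)+(tw_k+v_k)+D(t\mu).
$$
The sequence $(tw_k+v_k)$ is negligible, so Proposition~\ref{pro:lsc} yields
$$
\psi_{t\mu}(p+tq)\le\alpha.
$$

Apply Proposition~\ref{pro:imitate}(ii) to the point $p+tq$, the weights $t\mu$, the index $j$ and $\eta=t\theta\mu_j$. For each large $n>j$ we obtain a point
$$
y=q+\sum_{m\ge0}\mu_mz_m+e,\qquad z_m\in D_m,\quad z_j\in F_n,\quad e\in\theta\mu_jD_n,
$$
such that
\begin{equation}\label{eq:cost}
\psi(p+ty)\le\alpha+4^{-n}.
\end{equation}

Send the mass unused at $j$ to $n$. That is, let $a'$ be obtained from $a$ by increasing $a_{jn}$ by $\mu_j$. Then
$$
\mu_j(a')=0,\qquad\mu_n(a')=\mu_n+\theta\mu_j,\qquad\mu_m(a')=\mu_m\ \text{ for }m\ne j,n,
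$$
so $a'$ is a flow. For each $c\in K$ we have $z_j+2^{-n}c\in K_{jn}$. Hence
$$
q+\mu_j(z_j+2^{-n}c)\in K(a')\quad\text{and}\quad\sum_{m\ne j}\mu_mz_m+e\in D(\mu(a')).
$$
By Lemma~\ref{lem:fill}, $y+\mu_j2^{-n}K\subset C$. Consequently,
$$
N^*(g)-g(y)\ge\mu_j2^{-n}\|R^*g\|_2.
$$
Combining this with \eqref{eq:multiplier} and \eqref{eq:cost}, we get
$$
t\mu_j\|R^*g\|_2\,2^{-n}\le4^{-n}
$$
for all large $n$. This is impossible, because $t\mu_j\|R^*g\|_2>0$ by \eqref{eq:K}.
\end{proof}

\section{Proof of the main result}\label{sec:main}

It remains to add a Hilbertian term to $N$ and to produce the multiplier in \eqref{eq:multiplier}. In the proof below, Step~1 follows Kadec's classical route to local uniform convexity, see \cite[Chapter~II]{DGZ}. Step~3 is an instance of the known stability of well-posed convex problems, cf.~\cite{BL}, and is included for completeness.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
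The functions $d_s(\cdot,r)$ are convex and $1$-Lipschitz, and $(s,r)\mapsto d_s(\cdot,r)$ is continuous from $S\times\R$ to $\mathcal L$. So
$$
\Phi:=\{\|\cdot\|\}\cup\{L\,d_s(\cdot,r):\ L\in\N,\ s\in S,\ r\in\R\}
$$
is $\sigma$-compact. For this $\Phi$ take $T$ from \eqref{eq:T} and $N$ from Theorem~\ref{thm:ball}, and define
$$
\n x\n^2:=N(x)^2+\|Tx\|_2^2.
$$
Since $(1+\eps)^{-1}\|\cdot\|\le N\le\|\cdot\|$ and $\|T\|\le\eps$, the estimate \eqref{eq:close} holds.

\medskip
\emph{Step 1: the geometry of the norm.} The map $x\mapsto(x,Tx)$ embeds $(E,\n\cdot\n)$ isometrically into $Y:=(E,N)\oplus_2\ell_2$, and $Y^*$ is strictly convex. If two functionals on $(E,\n\cdot\n)$ and their midpoint have norm one, the same is true of their Hahn--Banach extensions to $Y$. These extensions then coincide. So the dual norm $\n\cdot\n_*$ is strictly convex.

Let $\n x_k\n=\n x\n=1$ and $\n x_k+x\n\to2$. Then
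$$
\big(N(x_k)-N(x)\big)^2+\|T(x_k-x)\|_2^2\le2\n x_k\n^2+2\n x\n^2-\n x_k+x\n^2\to0.
$$
Put $y_k:=x_k/N(x_k)$ and $\bar y:=x/N(x)$. Then $Ty_k\to T\bar y$, so the sequence $v_k:=\bar y-y_k$ is negligible. Choose $g\in E^*$ with $N^*(g)=g(\bar y)=1$. As $B_E\subset C$, we have $\|g\|\le1$, and so
$$
\|y-\bar y\|\ge N^*(g)-g(y),\quad\forall y\in E.
$$
This is \eqref{eq:multiplier} for $\psi=\|\cdot\|$, $p=-\bar y$, $t=1$ and $\alpha=0$. Moreover, $p+y_k+v_k=0$. By Theorem~\ref{thm:ball}, each subsequence of $(y_k)$ has a convergent subsequence. Its limit is $\bar y$, because $T$ is injective. Hence $y_k\to\bar y$ and $x_k\to x$. Thus $\n\cdot\n$ is locally uniformly convex.

\medskip
\emph{Step 2: well-posedness.} Fix $\pi=(s,p,\lambda)\in P$, and write $f:=f_s$ and $H:=H_\pi$. Since $f$ has a continuous affine minorant, $H$ is bounded below and has bounded sublevel sets. It is lower semicontinuous and strictly convex on its domain. So it is enough to show that each minimizing sequence $(x_k)$ has a convergent subsequence.

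Put $u_k:=x_k-p$. Passing to a subsequence, we may assume that $N(u_k)\to t$ and $f(x_k)\to r\in\R$. If $t=0$, then $x_k\to p$. So let $t>0$ and $u_k\ne0$ for all $k$.

By the Fenchel duality theorem there is $g_0\in E^*$ such that
$$
\inf H=\inf(f+g_0)+\inf\big(\lambda\n\cdot-p\n^2-g_0\big).
$$
The sequence $(x_k)$ is then minimizing for both functions on the right. For the second one this means that
\begin{equation}\label{eq:second}
\lambda\n u_k\n^2-g_0(u_k)+\frac{\n g_0\n_*^2}{4\lambda}\to0.
\end{equation}
A Hahn--Banach extension of $g_0$ to $Y$ provides $g\in E^*$ and $\zeta\in\ell_2$ with
$$
g_0=g+T^*\zeta,\qquad\n g_0\n_*^2=N^*(g)^2+\|\zeta\|_2^2.
$$
The expression in \eqref{eq:second} equals
$$
\lambda\Big(N(u_k)-\frac{N^*(g)}{2\lambda}\Big)^2+\big(N^*(g)N(u_k)-g(u_k)\big)+\lambda\Big\|Tu_k-\frac{\zeta}{2\lambda}\Big\|_2^2,
$$
and all three terms are nonnegative. Therefore
\begin{equation}\label{eq:g}
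N^*(g)=2\lambda t>0\quad\text{and}\quad g(u_k)\to tN^*(g).
\end{equation}

For the first function we get $g_0(x_k)\to\beta:=\inf(f+g_0)-r$. Take an integer $L\ge\max\{1,\|g_0\|\}$. For all $x\in E$ and $(x',r')\in\epi f$,
$$
\beta\le r'-r+g_0(x')\le g_0(x)+L\big(\|x-x'\|+|r-r'|\big).
$$
So the function $\psi:=L\,d_s(\cdot,r)+T^*\zeta\in\Psi$ satisfies $\psi+g\ge\beta$ on $E$. This is \eqref{eq:multiplier} with
$$
\alpha:=\beta-g(p)-tN^*(g).
$$
Since $d_s(x_k,r)\le|f(x_k)-r|\to0$, it follows from \eqref{eq:g} that
$$
\psi(x_k)=L\,d_s(x_k,r)+g_0(x_k)-g(x_k)\to\alpha.
$$
Finally, $x_k=p+ty_k+v_k$, where $y_k:=u_k/N(u_k)\in C$ and $\|v_k\|\to0$. By Theorem~\ref{thm:ball} the sequence $(y_k)$ has a convergent subsequence, and hence so does $(x_k)$.

\medskip
\emph{Step 3: stability.} Let $\pi_k=(s_k,p_k,\lambda_k)\to\pi=(s,p,\lambda)$, let $\delta_k\to0$, and let $x_k\in\Omega_{H_{\pi_k}}(\delta_k)$. To prove \eqref{eq:main-cont} we must show that $x_k\to x_\pi$.

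As $d_{s_k}(x_\pi,f_s(x_\pi))\to0$, there are $u_k\to x_\pi$ with $\limsup_kf_{s_k}(u_k)\le f_s(x_\pi)$. So there are numbers $\gamma_k\to\min H_\pi$ such that
$$
H_{\pi_k}(u_k)\le\gamma_k\quad\text{and}\quad H_{\pi_k}(x_k)\le\gamma_k.
$$
Suppose that $\|x_k-u_k\|\ge c>0$ along a subsequence. Let $v_k$ be the point of the segment $[u_k,x_k]$ with $\|v_k-u_k\|=c$. By convexity $H_{\pi_k}(v_k)\le\gamma_k$, that is,
$$
(v_k,r_k)\in\epi f_{s_k},\quad\text{where }r_k:=\gamma_k-\lambda_k\n v_k-p_k\n^2.
$$
The sequence $(v_k,r_k)$ is bounded, so $d_s(v_k,r_k)\to0$. Choose $(v_k',r_k')\in\epi f_s$ with $\|v_k'-v_k\|+|r_k'-r_k|\to0$. Then
$$
H_\pi(v'_k)\le r'_k+\lambda\n v'_k-p\n^2\to\min H_\pi.
$$
By Step~2, $v'_k\to x_\pi$. This contradicts $\|v'_k-x_\pi\|\to c$.
\end{proof}

For Theorem~\ref{thm:sharp} we use Simons' inequality \cite{Simons}. Let $(g_n)$ be a uniformly bounded sequence of real functions on a set $A$. Suppose that each function $\sum_n\lambda_ng_n$, with $\lambda_n\ge0$ and $\sum_n\lambda_n=1$, attains its supremum on $A$. Then
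\begin{equation}\label{eq:simons}
\sup_{x\in A}\limsup_{n\to\infty}g_n(x)\ge\inf\Big\{\sup_Ag:\ g\in\conv\{g_n:n\in\N\}\Big\}.
\end{equation}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:sharp}}}]
For $\sigma$-compact $S$ the conclusion is Theorem~\ref{thm:main}.

Let $E$ be reflexive. Take any locally uniformly convex norm with strictly convex dual that satisfies \eqref{eq:close}; Theorem~\ref{thm:main} supplies one. By weak compactness each $H_\pi$ has a minimizer $x_\pi$. Let $(x_k)$ be a minimizing sequence, and put $u_k:=x_k-p$ and $u:=x_\pi-p$. Evaluating $H_\pi$ at $(x_k+x_\pi)/2$ and using the convexity of $f_s$, we get
$$
2\n u_k\n^2+2\n u\n^2-\n u_k+u\n^2\to0.
$$
By local uniform convexity $x_k\to x_\pi$. Step~3 above does not use the $\sigma$-compactness of $S$, so \eqref{eq:main-cont} holds as well.

Now let $E$ be nonreflexive and let $S$ fail to be $\sigma$-compact. We begin as in the standard proof of James' theorem for separable spaces. Take $x^{**}\in E^{**}\setminus E$, and an element of $E^{***}$ which vanishes on $E$ and equals $1$ at $x^{**}$. By Goldstine's theorem and the separability of $E$, there is a bounded sequence $(g_n)\subset E^*$ such that $g_n\to0$ pointwise on $E$ and $x^{**}(g_n)=1$ for all $n$. Let $\Delta$ be its norm closed convex hull. It is complete and separable, and it is at positive distance from $0$, because $x^{**}=1$ on $\Delta$.

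If $A$ is the unit ball of any equivalent norm, then the left hand side of \eqref{eq:simons} is zero and the right hand side is positive. So some $g\in\Delta$ does not attain its supremum on $A$.

By Hurewicz's theorem $S$ contains a closed set homeomorphic to $\N^\N$, and $\Delta$ is a continuous image of $\N^\N$, see \cite[Theorems~7.10 and~7.9]{Kechris}. By Dugundji's theorem \cite{Dugundji}, a continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension with values in that convex set. Hence there is a continuous surjection $s\mapsto g_s$ from $S$ onto $\Delta$.

Let $f_s$ be the indicator function of $M_s:=\{x\in E:\ g_s(x)\ge1\}$, that is, $f_s=0$ on $M_s$ and $f_s=+\infty$ elsewhere. Then
$$
d_s(x,r)=\frac{(1-g_s(x))^+}{\|g_s\|}+(-r)^+,
$$
so $(f_s)_{s\in S}$ is a continuous convex family. For each equivalent norm some $g_s$ does not attain its norm. The set $M_s$ then has no element of least norm, and $H_{(s,0,1)}$ has no minimizer.
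\end{proof}

\section{On best approximation}\label{sec:approx}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:sets}}}]
Apply Theorem~\ref{thm:main} with $S=\N$ and with $f_j$ the indicator function of $M_j$. The problem \eqref{eq:mp} has the same minimizers and the same minimizing sequences as $H_{(j,p,1)}$. So it is well-posed, and its solution depends continuously on $p$.
\end{proof}

The same proof covers any family $(M_s)_{s\in S}$ of nonempty closed convex sets over a $\sigma$-compact metric space, provided that $s\mapsto d(\cdot,M_s)$ is continuous for the uniform convergence on bounded sets. The nearest point is then jointly continuous in $(s,p)$.

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:char}}}]
For a closed convex set the required norm is given by Theorem~\ref{thm:sets}. Conversely, every Chebyshev set is closed. By Vlasov's theorem, see \cite{Vlasov}, a Chebyshev set with continuous metric projection in a Banach space with strictly convex dual is convex.
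\end{proof}

\begin{proof}[\textbf{\emph{Proof of Example~\ref{ex:nonconvex}}}]
The function $x\mapsto\sup_ix_i$ is continuous on $c_0$, and the supremum is attained when it is positive. So $M$ is closed.

Fix an equivalent norm on $c_0$. Let $c_i$ be the corresponding norm of the $i$-th coordinate functional, and let $c:=\limsup_ic_i\in(0,\infty)$. The numbers
$$
t_i:=(c_i/c-1)^++1/i
$$
tend to zero, so $p:=(-t_i)_{i\ge1}\in c_0$. The set $M$ is the union of the half-spaces $\{x:\ x_i\ge1\}$, and the distance from $p$ to the $i$-th of them is $(1+t_i)/c_i$. Each of these numbers is strictly greater than $1/c$, while their infimum is $1/c$. Hence $p$ has no nearest point in $M$.
\end{proof}

The last argument uses stabilization along $\omega_1$, in the spirit of Day's proof \cite{Day} that $\ell_\infty(\Gamma)$ has no equivalent strictly convex norm for uncountable $\Gamma$.

\begin{proof}[\textbf{\emph{Proof of Example~\ref{ex:nonsep}}}]
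Suppose that $M$ is Chebyshev for a norm $|\cdot|$ with $a\|\cdot\|_\infty\le|\cdot|\le b\|\cdot\|_\infty$, where $0<a\le b$. For $\alpha<\omega_1$ let $u_\alpha\in E$ be equal to $a/b$ on $[0,\alpha]$ and to $0$ elsewhere. Put
$$
G_\alpha:=\{y\in E:\ y\ge u_\alpha\}.
$$
We have $u_\alpha\in G_\alpha$ and $|u_\alpha|\le a$. Each $y\in G_\alpha$ with $|y|\le a$ satisfies $\|y\|_\infty\le1$, and so belongs to the set $M+u_\alpha\subset G_\alpha$. Thus $G_\alpha$ and $M+u_\alpha$ have the same elements of least norm. Since $-u_\alpha$ has exactly one nearest point in $M$, the set $G_\alpha$ has exactly one element $y_\alpha$ of least norm.

The sets $G_\alpha$ decrease, so $\alpha\mapsto|y_\alpha|$ is a nondecreasing real function on $[0,\omega_1)$. It is therefore constant from some $\alpha_0<\omega_1$ on. For $\alpha\ge\alpha_0$ we have $y_\alpha\in G_{\alpha_0}$ and $|y_\alpha|=|y_{\alpha_0}|$, whence $y_\alpha=y_{\alpha_0}$. It follows that $y_{\alpha_0}\ge a/b$ on $[0,\omega_1)$. This contradicts the continuity of $y_{\alpha_0}$ at $\omega_1$, where it vanishes.
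\end{proof}

\end{document}
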